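# Asymptotically Tight Lower Bounds for the Hitting Set Problem in Uncrowded Hypergraphs with Large Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hypergraph with $n$ vertices, $m$ edges and maximum edge size $l$. It is uncrowded if it has no cycle of length 2, 3 or 4. El Ouali, Fohlin and Srivastav (2013) analysed an LP-based rounding and repairing algorithm for the hitting set problem and suggested that uncrowdedness might lead to better ratios. We determine asymptotically how much it can give when $l$ is unbounded. With a suitable scaling factor their algorithm has ratio $\min\{\frac12\ln n,\frac13\ln m\}+4$ on uncrowded hypergraphs. Our main result is that, unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time algorithm improves either leading constant, even for uniform quasi-regularisable hypergraphs. Unconditionally, the integrality gap of uncrowded $l$-uniform hypergraphs is $l\,(1-n^{-(1/2+o(1))/l})$ whenever $l\to\infty$ and $l=n^{o(1)}$. The lower bounds rest on a construction of uncrowded hypergraphs with $n^{3/2-\epsilon}$ edges whose edge size is a positive power of $n$.

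**Keywords:** Inapproximability, integrality gap, hitting set, set cover, uncrowded hypergraphs, girth.

## 1 Introduction

The hitting set problem asks for a smallest set of vertices that meets all edges of a hypergraph. We write $n$ and $m$ for the numbers of vertices and edges, $l$ for the largest edge size and $\Delta$ for the largest degree. Hypergraphs of girth at least 3 are called *linear*, and those of girth at least 5 *uncrowded* [1].

For unrestricted hypergraphs the greedy algorithm has ratio $1+\ln\Delta\le1+\ln m$ [11]. By work of Feige [6], Moshkovitz [12], and Dinur and Steurer [3], a ratio of $(1-\epsilon)\ln m$ is $\mathcal{NP}$-hard to achieve. Saket and Sviridenko [16] obtained the ratio $l-(l-1)\Delta^{-1/(l-1)}$ by LP rounding.

El Ouali, Fohlin and Srivastav [4] studied rounding followed by repairing when $l$ and $\Delta$ grow with $n$. They give the ratio $l(1-c/\Delta)$ for $l=O(\sqrt n)$ and $\Delta=O(n^{1/4})$, and the ratio $l(1-\frac n{8m})$ for uniform quasi-regularisable hypergraphs with $\Delta=O(n^{1/3})$. Their paper ends by proposing uncrowdedness and excluded subgraphs as possible sources of better ratios.

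Earlier work in this direction concerns linear hypergraphs. Kumar, Arya and Ramesh [9] excluded a ratio of $o(\ln m)$ for them, unless $\mathcal{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$. Guruswami and Sandeep [7] excluded $l-1-\epsilon$ for constant $l$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. They also proved that the greedy algorithm has ratio $\frac12\ln m+1$ on linear hypergraphs, and asked for the optimal ratio. For uncrowded hypergraphs we know of no earlier result that determines the leading constant.

One obstacle is extremal. Hard instances must be dense, and the usual random construction gives uncrowded hypergraphs with only $n^{4/3+o(1)}$ edges, against an upper bound of $O(n^{3/2})$. Lazebnik and Verstraëte [10] attained the upper bound for edge size 3. Haymaker, Tait and Timmons [8] obtained $n^{3/2-o(1)}$ edges for sizes 4, 5 and 6, and $\Omega(n^{10/7})$ edges for every fixed size. However, no construction with fixed edge size suffices here, since a logarithmic lower bound needs edges of at least logarithmic size.

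**Our Results.** The algorithm of [4], with a different scaling factor, has ratio
$$\min\{\ln\Delta,\ \tfrac12\ln n,\ \tfrac13\ln m\}+4$$
on uncrowded hypergraphs (Theorem 2). Our main result, Theorem 5, shows that for unbounded $l$ none of the three leading constants can be lowered unless $\mathcal{NP}\subseteq\mathcal{BPP}$. The hard instances are uniform and quasi-regularisable.

More precisely, under the same assumption, the best ratio for uncrowded hypergraphs with $\Delta\le n^\beta$ is asymptotically $\min\{\beta,\frac12\}\ln n$, for every fixed $\beta>0$. So in the degree ranges treated in [4], uncrowdedness gives no first-order gain over the greedy bound. The gain begins at $\Delta=n^{1/2}$.

We also prove unconditionally that the integrality gap of uncrowded $l$-uniform hypergraphs is $l(1-n^{-(1/2+o(1))/l})$ for $l\to\infty$ and $l=n^{o(1)}$ (Corollary 1).

The proofs extend to every fixed girth $g$. Put
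$$\theta_3=\theta_4=1,\qquad\theta_5=\tfrac12,\qquad\theta_g=\tfrac1{g-2}\quad(g\ge6).\tag{1}$$
For girth at least $g$ and unbounded $l$, the best coefficient of $\ln n$ is at most $1/\lfloor\frac{g-1}2\rfloor$. It is at least $\theta_g$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$. These bounds agree for $g\le5$ and differ by a factor of at most 2 otherwise. Under the same assumption, the ratio $\frac12\ln m+1$ of [7] is asymptotically optimal even when triangles are excluded.

Section 2 fixes notation and Section 3 proves the upper bound. Section 4 constructs dense hypergraphs with large edges and no short cycles. Section 5 derives both lower bounds from them, and Section 6 lists open questions.

## 2 Preliminaries and Definitions

**Hypergraph Notions.** We write $[r]=\{1,\dots,r\}$. A hypergraph $\mathcal H=(V,\mathcal E)$ has at least one edge and no empty edge. A *cycle* of length $k\ge2$ is a sequence $v_0,E_1,v_1,\dots,E_k,v_k=v_0$ of $k$ distinct vertices and $k$ distinct edges with $v_{s-1},v_s\in E_s$. The *girth* is the least length of a cycle. It is half the girth of the bipartite incidence graph.

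Let $\mathrm{Opt}$ be the size of a smallest hitting set, and let
$$\mathrm{Opt}^*=\min\Big\{\sum_{v\in V}x_v:\ x\in[0,1]^V,\ \sum_{v\in E}x_v\ge1\text{ for all }E\in\mathcal E\Big\}.$$
Then $1\le\mathrm{Opt}^*\le\mathrm{Opt}\le\min\{n,m\}$. Summing the constraints gives $m\le\Delta\,\mathrm{Opt}^*$.

A hypergraph is *quasi-regularisable* if it becomes regular under some non-negative integer edge multiplicities, not all zero. Our examples are $l$-uniform and contain a perfect matching. They are therefore quasi-regularisable and have $\mathrm{Opt}^*=n/l$.

**Complexity-theoretical Tools.** A randomised algorithm *achieves ratio* $\rho$ if it returns a hitting set of size at most $\rho\,\mathrm{Opt}$ with probability at least $\frac35$.

A *label cover* instance consists of a bipartite multigraph with sides $Y,Z$ and edge set $F$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each $e\in F$. We write $y(e)$ and $z(e)$ for the ends of $e$. A labelling $\sigma:Y\cup Z\to\Sigma$ satisfies $e$ if $\pi_e(\sigma(y(e)))=\sigma(z(e))$. The *value* is the largest fraction of edges satisfied by a labelling. An instance of size $N$ has $|F|\le N$.

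**Theorem 1 ([3], Corollary 1.4).** *For every constant $c>0$ it is $\mathcal{NP}$-hard to decide whether a label cover instance of size $N$ with $|\Sigma|\le N$ has value $1$ or value at most $(\ln N)^{-c}$.*

## 3 The Rounding Algorithm

For a scaling factor $\lambda\ge1$, the algorithm of [4] can be described as follows.

**Algorithm 1.**

1. Compute an optimal solution $x$ of the linear program.
2. Put each vertex $v$ into $C$ independently with probability $\min\{1,\lambda x_v\}$.
3. Add one vertex from each edge missed in Step 2, and return $C$.

We call $x_v$ the *weight* of $v$. An edge is *light* if all its vertices have weight less than $\frac13$. For $\lambda\ge3$ only light edges can be missed. A weighted form of the Moore bound limits their number.

**Lemma 1.** *If $\mathcal H$ has girth at least $2k+1$, where $k\ge1$, then it has at most $12(\mathrm{Opt}^*)^{1+1/k}$ light edges.*

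*Proof.* Put $y=(3\,\mathrm{Opt}^*)^{1/k}$. In the incidence graph of the light edges, apply two rules for as long as possible:

- delete a vertex that lies in at most $y+1$ remaining edges;
- delete an edge whose remaining vertices have total weight less than $\frac23$.

Deleting $v$ lowers the sum of the weights of the remaining edges by at most $(y+1)x_v$. An edge is deleted only after losing weight more than $\frac13$. Hence at most $3(y+1)\mathrm{Opt}^*\le12(\mathrm{Opt}^*)^{1+1/k}$ edges are deleted.

Suppose that an edge survives, and let $v_0$ be a surviving vertex. Every surviving vertex lies in more than $y+1$ surviving edges. Every surviving edge has weight more than $\frac13$ even without any one of its vertices. So there are more than $y^k$ non-backtracking walks $v_0,E_1,v_1,\dots,E_k$, and for each of them the possible next vertices $v_k$ have total weight more than $\frac13$.

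The incidence graph has girth greater than $4k$, so all these extended walks end in different vertices. This gives $\mathrm{Opt}^*>y^k/3=\mathrm{Opt}^*$, a contradiction. □

**Theorem 2.** *Let $\mathcal H$ have girth at least $2k+1$, where $k\ge1$, and maximum edge size $l\ge2$. Put $D=\min\{m/\mathrm{Opt}^*,\,12(\mathrm{Opt}^*)^{1/k}\}$. In deterministic polynomial time one can find a hitting set $C$ with*
$$\frac{|C|}{\mathrm{Opt}^*}\le\max\big\{4,\ l-(l-1)D^{-1/(l-1)}\big\}\le\min\Big\{\ln\Delta,\ \frac{\ln n}k,\ \frac{\ln m}{k+1}\Big\}+4 .$$

*Proof.* Put $\xi=D^{-1/(l-1)}\le1$ and run Algorithm 1 with $\lambda=\max\{3,l(1-\xi)\}$. There are at most $D\,\mathrm{Opt}^*$ light edges by Lemma 1.

An edge $E$ can be missed only if $\lambda x_v<1$ for all $v\in E$. In that case it is light and $\lambda<l$. By the inequality of arithmetic and geometric means, after padding with factors 1, it is missed with probability
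$$\prod_{v\in E}(1-\lambda x_v)\le(1-\lambda/l)^l\le\xi^l .$$
The expected number of rounded vertices plus missed edges is thus at most
$$(\lambda+D\xi^l)\mathrm{Opt}^*=(\lambda+\xi)\mathrm{Opt}^*.$$
The method of conditional expectations gives the first inequality.

For the second, note that $l-(l-1)\xi=1+(l-1)(1-\xi)\le1+\ln D$. Moreover $D\le\Delta$, $D\le12n^{1/k}$, $D^{k+1}\le12^km$, and $1+\ln12<4$. □

**Remark 1.** The choice of $\lambda$ follows Saket and Sviridenko [16]. The contribution of Lemma 1 is that $\Delta$ may be replaced by $D$ in their bound.

## 4 Dense Hypergraphs with Large Edges

An *$(r,d)$-frame* over a finite set $G$ is a hypergraph on $[r]\times G$ whose edges, called *lines*, have the following properties.

- Every line has exactly one vertex in each *part* $\{i\}\times G$.
- The lines are partitioned into $d$ matchings. The first is perfect, and each has at least $(1-\frac1{2r})|G|$ lines.

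With $\theta_g$ as in (1), this section proves:

**Theorem 3.** *For all $g\ge3$ and $\delta\in(0,\frac12)$ there is an integer $K\ge3/\delta$ with the following property. Given $r\ge2$ and a prime $p\ge r^K$, one can construct in time $p^{O(1)}$ an $(r,d)$-frame of girth at least $g$ with*
$$|G|=p^{1/\theta_g}\qquad\text{and}\qquad p^{1-\delta}\le d\le p .$$

For $g\le5$ we use the scheme of Ruzsa and Szemerédi [15] (see also [5,8]), in which a short cycle gives a linear equation. Behrend's sphere argument [2] handles equations in which all coefficients but one have the same sign. With fixed integer multipliers, some 4-cycles give two coefficients of each sign, and these equations are the obstacle described in [8].

We take linear forms in three variables as multipliers. Their signs depend on the point of evaluation, and each cycle may choose its own point.

### 4.1 Convex Equations over a Polynomial Ring

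Let $R=\mathbb Z[T_1,T_2,T_3]$. The *height* of a polynomial is the largest absolute value of a coefficient. Call a tuple $(c_1,\dots,c_k)$ of linear forms in $R$, with $2\le k\le4$, *convex* if $\sum_sc_s=0$ and $c_1,\dots,c_{k-1}$ are simultaneously positive at some point of $\mathbb R^3$.

**Lemma 2.** *For every $\delta\in(0,1)$ there is $K_0$ such that the following holds. Given an integer $B\ge2$ and a prime $p\ge B^{K_0}$, one can construct in time $p^{O(1)}$ a ring homomorphism $\varphi:R\to\mathbb F_p$ and a set $A\subseteq\mathbb F_p$ with $|A|\ge p^{1-\delta}$ such that:*

(i) *$\varphi(c)\ne0$ for every non-zero linear form $c$ of height at most $B$.*

(ii) *If $(c_1,\dots,c_k)$ is a convex tuple of forms of height at most $B$, and $a_1,\dots,a_k\in A$ satisfy $\sum_s\varphi(c_s)a_s=0$, then $a_1=\dots=a_k$.*

*Proof.* Fix a positive integer $b$ with $b^4-24b^3\ge(1-\frac\delta2)(b+1)^4$, and put
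$$M=\lfloor p^{1/(b+1)^4}\rfloor,\qquad H=\lfloor M/(12B)\rfloor .$$
Since $24B\le B^6\le p^{6/K_0}$ and $p\ge2^{K_0}$, a sufficiently large $K_0$ ensures
$$H\ge p^{(1-\delta/2)/(b+1)^4}\ge b^4.\tag{2}$$

Define $\varphi$ by $T_1\mapsto M$, $T_2\mapsto M^{b+1}$ and $T_3\mapsto M^{(b+1)^2}$. For $f=(f_0,\dots,f_{b-1})\in R^b$ put
$$\psi(f)=\sum_{j=0}^{b-1}\varphi(f_j)M^{j(b+1)^3}\in\mathbb F_p .$$
The map $\psi$ is additive, and $\psi(cf)=\varphi(c)\psi(f)$ for $c\in R$.

**Claim 1.** If $f\ne0$, and all $f_j$ have height less than $M$ and degree at most $b$ in each variable, then $\psi(f)\ne0$.

*Proof of Claim 1.* Before reduction modulo $p$, the coefficients of $f$ are multiplied by distinct powers $M^e$ with $0\le e<(b+1)^4$. The sum is non-zero, because the lowest non-zero coefficient is not divisible by $M$. Its absolute value is less than $M^{(b+1)^4}\le p$. This proves the claim.

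Part (i) follows by taking $f=(c,0,\dots,0)$.

Next consider the $H^{b^4}$ vectors $f\in R^b$ whose entries have degree less than $b$ in each variable and coefficients in $\{0,\dots,H-1\}$. The polynomial $\sum_jf_j^2$ has at most $8b^3$ coefficients. Each is a non-negative integer less than $b^4H^2\le H^3$. So there are a polynomial $Q$ and a set $\mathcal F$ of at least $H^{b^4-24b^3}$ such vectors with
$$\sum_jf_j^2=Q\qquad\text{for all }f\in\mathcal F.$$
As $H^{b^4}\le p$, we can find $\mathcal F$ by enumeration. Put $A=\psi(\mathcal F)$. By Claim 1, $\psi$ is injective on $\mathcal F$, so (2) gives $|A|\ge p^{(1-\delta/2)^2}\ge p^{1-\delta}$.

For (ii), write $a_s=\psi(f^{(s)})$ with $f^{(s)}\in\mathcal F$. The entries of $\sum_sc_sf^{(s)}$ have degree at most $b$ in each variable and height at most $4\cdot3B(H-1)<M$. Hence Claim 1 gives
$$\sum_sc_sf^{(s)}=0\qquad\text{in }R^b.$$

Let $\Omega\subseteq\mathbb R^3$ be the non-empty open set on which $c_1,\dots,c_{k-1}$ are positive. For $t\in\Omega$, the vectors $z_s=f^{(s)}(t)\in\mathbb R^b$ all have squared norm $Q(t)$. Also $z_k=\sum_{s<k}w_sz_s$, with positive weights $w_s$ that sum to 1. Therefore
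$$\sum_{s<k}w_s\|z_s-z_k\|^2=\sum_{s<k}w_s\|z_s\|^2-\|z_k\|^2=0 .$$
So the polynomial vectors $f^{(s)}$ agree on $\Omega$, and hence are equal. □

### 4.2 Construction of the Frames

*Proof of Theorem 3.* The case $g=3$ follows from the case $g=4$.

*Case 1: $g\in\{4,5\}$.* Take $K\ge\max\{4K_0,3/\delta\}$ and apply Lemma 2 with $B=2r^3\le r^4$. For $i\in[r]$ put
$$\Lambda_i=iT_1+i^2T_2+i^3T_3 .$$
A polynomial of degree at most three can take arbitrary values at four given points, and its constant term does not affect their order. Therefore:

> $(*)$ Any four or fewer distinct forms $\Lambda_i$ can be put in any prescribed strict order by evaluating them at a suitable point of $\mathbb R^3$.

For $g=4$ let $G=\mathbb F_p$ and $\gamma(a)=a$. For $g=5$ let $G=\mathbb F_p^2$ and $\gamma(a)=(a,a^2)$. The lines are
$$L(z,a)=\{(i,\ z+\varphi(\Lambda_i)\gamma(a)):i\in[r]\},\qquad z\in G,\ a\in A .$$
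For each $a$ they form a perfect matching, so $d=|A|$. We regard the lines as indexed by the pairs $(z,a)$. The absence of 2-cycles will show that they are distinct sets.

Suppose that $v_0,L_1,v_1,\dots,L_k,v_k=v_0$ is a cycle with $k<g$. Let $v_s$ lie in part $i_s$, and let $L_s=L(z_s,a_s)$. Cyclically consecutive $i_s$ differ, because a line meets each part once. Cyclically consecutive $a_s$ differ, because distinct lines with the same $a$ are disjoint. Put $c_s=\Lambda_{i_s}-\Lambda_{i_{s-1}}$. Adding the displacements along the cycle gives
$$\sum_{s=1}^k\varphi(c_s)\gamma(a_s)=0.\tag{3}$$

If $i_0,\dots,i_{k-1}$ are distinct, then by $(*)$ there is a point at which $\Lambda_{i_0}<\dots<\Lambda_{i_{k-1}}$. So $(c_1,\dots,c_k)$ is convex. The first coordinate of (3) and Lemma 2(ii) give $a_1=a_2$, a contradiction.

Otherwise $k=4$ and $g=5$, and after a rotation $i_0=i_2$. Here we use the parabola as Ruzsa does in [14]. Write $u=c_1=-c_2$ and $w=c_3=-c_4$. Then (3) reads
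$$\varphi(u)(a_1-a_2)=\varphi(w)(a_4-a_3),\qquad\varphi(u)(a_1^2-a_2^2)=\varphi(w)(a_4^2-a_3^2).$$
Both sides of the first equation are non-zero by Lemma 2(i). Dividing gives $a_1+a_2=a_3+a_4$, and eliminating $a_4$ gives
$$\varphi(u-w)\,a_1+\varphi(2w)\,a_3-\varphi(u+w)\,a_2=0.\tag{4}$$

If $i_1=i_3$, then $u=w$, so (4) and Lemma 2(i) give $a_2=a_3$. If $i_1\ne i_3$, then by $(*)$ there is a point at which $\Lambda_{i_0}<\Lambda_{i_3}<\Lambda_{i_1}$. At that point $u-w$ and $2w$ are positive. Hence $(u-w,2w,-u-w)$ is convex, and (4) and Lemma 2(ii) give $a_1=a_2$. Both conclusions are contradictions.

*Case 2: $g\ge6$.* The standard greedy construction suffices. Take $K\ge3/\delta$, $|G|=p^{g-2}$ and $d=\lceil p^{1-\delta}\rceil$. Then $dr\le2rp^{1-\delta}\le p/r$. Start with any perfect matching and build the other $d-1$ matchings line by line.

At every stage, at most $(dr)^{g-2}\le|G|/r^4$ vertices can be reached from a given vertex along at most $g-2$ lines. While the current matching has fewer than $(1-\frac1{2r})|G|$ lines, it misses more than $|G|/(2r)\ge r\cdot|G|/r^4$ vertices of each part. We can therefore choose a missed vertex in each part, one after another, at pairwise distance greater than $g-2$. Adding these vertices as a line creates no cycle shorter than $g$. □

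**Remark 2.** For $g=5$ the frame is an uncrowded $r$-uniform hypergraph with $n=rp^2$ vertices and at least $p^{3-\delta}\ge n^{3/2-\delta}$ edges. Compared with [8,10], the feature we need is that $r$ may be a fixed power of $n$. A single line can then hold a whole instance of an $\mathcal{NP}$-hard problem.

## 5 Lower Bounds for Quasi-Regularisable Hypergraphs

We pass from a frame to a hitting set instance by placing a random object in each line, an idea that goes back to Nešetřil and Rödl [13].

Let $l\ge2$ divide $r$. A *template* consists of a partition of $[r]$ into *blocks* of size $l$ and a probability distribution $\mu$ on the $l$-subsets of $[r]$. Given an $(r,d)$-frame over $G$, identify each line with $[r]$ through the parts. The *thinning* of the frame is the following random hypergraph $\mathcal H$ on the same $n=r|G|$ vertices:

- every line of the first matching is replaced by its $r/l$ blocks;
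- every other line is replaced by one subset drawn from $\mu$, independently of the others.

**Lemma 3.** *Let $\mathcal H$ be the thinning of an $(r,d)$-frame of girth at least $g$.*

(i) *$\mathcal H$ is $l$-uniform, contains a perfect matching, has $\Delta\le d$, and has girth at least $g$.*

(ii) *If some $X\subseteq[r]$ of size $r/l$ meets all blocks and all sets in the support of $\mu$, then $\mathrm{Opt}=n/l$.*

(iii) *Let $0\le s<r$ be an integer. Suppose that $\Pr_{S\sim\mu}(S\cap X=\emptyset)\ge q$ for all $X\subseteq[r]$ with $|X|\le s$, and that $q(d-1)\ge2r^2$. Then $\mathrm{Opt}>sn/r$ with probability at least $1-(2/e)^n$.*

*Proof.* (i) Only the girth needs an argument. Edges from the same line are disjoint, so consecutive edges of a cycle come from different lines. A cycle of length $k$ in $\mathcal H$ thus gives a closed non-backtracking walk of length $2k$ in the incidence graph of the frame. Such a walk contains a cycle, so $k\ge g$.

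(ii) The set $X\times G$ is a hitting set of size $n/l=\mathrm{Opt}^*$.

(iii) Fix a vertex set $C$ with $|C|\le s|G|$. In any matching, at most $\frac s{s+1}|G|\le(1-\frac1r)|G|$ lines contain more than $s$ vertices of $C$. So each of the last $d-1$ matchings has at least $|G|/(2r)$ lines with at most $s$ vertices of $C$.

Each such line independently yields an edge disjoint from $C$ with probability at least $q$. Hence $C$ is a hitting set with probability at most
$$\exp\Big(-\frac{q(d-1)|G|}{2r}\Big)\le e^{-n}.$$
There are at most $2^n$ choices of $C$. □

In the rest of this section we fix $g\ge3$ and $\epsilon\in(0,1)$. We put $\theta=\theta_g$ and $\delta=\epsilon/5$, and take $K$ from Theorem 3. The frames of that theorem satisfy
$$p^\delta\ge r^3,\qquad\delta\ln p\ge1,\qquad d-1\ge\tfrac12p^{1-\delta}.\tag{5}$$

### 5.1 The Integrality Gap

**Theorem 4.** *For all $g\ge3$ and $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all positive integers $l,\nu$ with $1/c\le l\le\nu^c$. There is an $l$-uniform quasi-regularisable hypergraph of girth at least $g$ with $\nu\le n\le2^{1/\theta_g}\nu$ and*
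$$\mathrm{Opt}\ge l\big(1-n^{-(1-\epsilon)\theta_g/l}\big)\mathrm{Opt}^* .$$

*Proof.* Define $c$ by $5c\,(1+K/\theta)=1$. Let $r$ be the largest multiple of $l$ not exceeding $\nu^{5c}$. Then $r\ge\nu^{5c}/2$, $r\ge l\ge5$ and $(\nu/r)^\theta\ge r^K$.

By Bertrand's postulate there is a prime $p$ between $(\nu/r)^\theta$ and $2(\nu/r)^\theta$. In particular $p\le\nu$. The frame of Theorem 3 has $n=rp^{1/\theta}$ vertices, which is in the required range. We thin it using any partition into blocks and the uniform distribution $\mu$.

Put $\alpha=p^{-(1-2\delta)/l}$ and $s=\lfloor(1-\alpha)r\rfloor-l$. Since $\nu^c\ge l\ge5$ and $1/l\le c$,
$$\frac{l(l+1)}r\le4\nu^{-3c}\le\nu^{-c}\le\nu^{-1/l}\le\alpha .$$
Together with (5) this gives
$$\frac sr\ge1-\alpha-\frac{l+1}r\ge1-\alpha\Big(1+\frac1l\Big)\ge1-\alpha p^{\delta/l}=1-p^{-(1-3\delta)/l}>0.\tag{6}$$

If $|X|\le s$, then $[r]\setminus X$ has at least $\alpha r+l$ elements. A uniform $l$-set therefore avoids $X$ with probability at least $q=\alpha^l=p^{-1+2\delta}$. By (5), $q(d-1)\ge r^3/2\ge2r^2$. So by Lemma 3, some thinning satisfies
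$$\mathrm{Opt}>sn/r=l\,(s/r)\,\mathrm{Opt}^*.$$
Finally $n^\theta\le rp\le p^{1+\delta}$, so $n^{(1-\epsilon)\theta}\le p^{1-3\delta}$. The theorem now follows from (6). □

**Corollary 1.** *Let $g\in\{3,4,5\}$, $l\to\infty$ and $l=n^{o(1)}$. The maximum of $\mathrm{Opt}/\mathrm{Opt}^*$ over the $l$-uniform hypergraphs of girth at least $g$ with at most $n$ vertices is*
$$l\big(1-n^{-(\theta_g+o(1))/l}\big).$$
*The same holds for the quasi-regularisable ones. If moreover $l/\ln n\to\infty$, the maximum is $(\theta_g+o(1))\ln n$.*

*Proof.* The lower bound is Theorem 4 with $\nu=\lfloor n/4\rfloor$. For the upper bound apply Theorem 2 with $k=1/\theta$. As $1-\frac1l\ge e^{-1/(l-1)}$, the ratio is at most
$$\max\big\{4,\ l\big(1-(12e\,n^\theta)^{-1/(l-1)}\big)\big\}.$$
The second term tends to infinity and has the stated form. □

### 5.2 Inapproximability

We now prove the main result.

**Theorem 5.** *Let $g\ge3$ and $\epsilon\in(0,1)$, and let $\beta\in(0,\theta_g]$ be rational. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomised polynomial-time algorithm achieves ratio $(1-\epsilon)\beta\ln n$ on the uniform quasi-regularisable hypergraphs of girth at least $g$ with $\Delta\le n^\beta$ and $l\le n^\epsilon$.*

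The template is a variant of the partition-system reductions of Feige [6] and Moshkovitz [12]. We use balanced partitions so that all sets have the same size. It is important that the ground set does not depend on the parameter $t$ below.

**Lemma 4.** *Fix an integer $h\ge3$ and let $N$ be sufficiently large. From a label cover instance of size $N$ with $|\Sigma|\le N$ one can construct in polynomial time a template with $N\le l\le r\le h^2N^3$, whose distribution $\mu$ can be sampled in polynomial time, such that:*

(i) *If the value is $1$, then the hypothesis of Lemma 3(ii) holds.*

(ii) *If the value is at most $(\ln N)^{-5}$, then for all $1\le t\le\ln^2N$ and all $X\subseteq[r]$ with $|X|\le tr/l$,*
$$\Pr_{S\sim\mu}(S\cap X=\emptyset)\ge\frac1{2h}\exp\Big(-\frac{h+1}{h-2}\,t\Big).$$

*Proof.* Identify $[r]$ with $F\times[h]\times\Sigma\times[hN]$. The blocks are the sets
$$B(e,j)=\{(e,j)\}\times\Sigma\times[hN],$$
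so $l=hN|\Sigma|$ and $r/l=h|F|$. A set $S\sim\mu$ is drawn as follows.

1. Choose $z\in Z$ with probability proportional to its degree. Choose edges $e_1,\dots,e_h$ at $z$ independently and uniformly.
2. For each $j$ independently, choose a uniform edge $e'_j$ at $y(e_j)$.
3. Let $\pi_j$ be $\pi_{e_j}$, extended by a new symbol $\bot_j$ wherever it is undefined. For every $a\in\Sigma\cup\{\bot_1,\dots,\bot_h\}$ independently, choose a uniform map $f_a:[hN]\to[h]$ among those that take each value exactly $N$ times.
4. Put $S=\{(e'_j,j,\sigma,u):\ j\in[h],\ \sigma\in\Sigma,\ u\in[hN],\ f_{\pi_j(\sigma)}(u)=j\}$.

Each pair $(j,\sigma)$ contributes $N$ elements, so $|S|=l$. Each $e'_j$ is uniformly distributed on $F$.

(i) Let the labelling $\sigma$ satisfy all edges, and put
$$X=\{(e,j,\sigma(y(e)),1):e\in F,\ j\in[h]\}.$$
This set has one element in every block. For all $j$ we have $\pi_j(\sigma(y(e'_j)))=\sigma(z)$. So for $j=f_{\sigma(z)}(1)$, the element of $X$ in $B(e'_j,j)$ belongs to $S$.

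(ii) Put $X_j=X\cap B(e'_j,j)$ and $J=(h+1)t$. The *label* of an element is its $\Sigma$-coordinate. The *image* of an element of $X_j$ is the value of $\pi_j$ at its label. We have $\mathbb E\sum_j|X_j|=|X|/|F|\le ht$, so Markov's inequality gives
$$\Pr\Big(\sum_j|X_j|\le J\Big)\ge\frac1{h+1}.\tag{7}$$
Say that distinct indices $j,j'$ *collide* if $|X_j|,|X_{j'}|\le J$ and some element of $X_j$ has the same image as some element of $X_{j'}$. A common image necessarily lies in $\Sigma$.

**Claim 2.** Any two fixed indices $j\ne j'$ collide with probability at most $J^2(\ln N)^{-5}$.

*Proof of Claim 2.* Label the vertices independently as follows.

- A vertex $y\in Y$ picks a uniform edge $e'$ at $y$. It takes the label of a uniform element of $X\cap B(e',j)$.
- A vertex $z\in Z$ picks a uniform edge $e$ at $z$ and a uniform edge $e'$ at $y(e)$. It takes the value of $\pi_e$ at the label of a uniform element of $X\cap B(e',j')$.

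Undefined labels are chosen arbitrarily. A uniform edge of $F$, together with the three edges picked by its ends, is distributed as $(e_j,e'_j,e_{j'},e'_{j'})$. Given a collision, this edge is satisfied with probability at least $J^{-2}$. Since the value is at most $(\ln N)^{-5}$, the claim follows.

We have $J\le(h+1)\ln^2N$. So for large $N$, (7) and Claim 2 show that with probability at least
$$\frac1{h+1}-\frac{h^2(h+1)^2}{\ln N}\ge\frac1{2h}$$
no two indices collide and $\sum_j|X_j|\le J\le N$. Fix such an outcome of Steps 1 and 2.

Each symbol $a$ now occurs as an image in at most one set $X_j$. Let $c_a$ be the number of distinct last coordinates of the elements with image $a$, so that $\sum_ac_a\le J$. The set $S$ avoids $X$ exactly when each $f_a$ avoids the corresponding value $j$ at these $c_a$ points. This has probability
$$\prod_a\prod_{i=0}^{c_a-1}\Big(1-\frac N{hN-i}\Big)\ge\Big(1-\frac1{h-1}\Big)^J\ge e^{-J/(h-2)}.$$
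This proves (ii). □

*Proof of Theorem 5.* Fix $h\ge3$ with $\frac{h+1}{h-2}\le1+\delta$. Take an instance from Theorem 1 with $c=5$. We may assume that its size $N$ is large.

Build the template of Lemma 4, find a prime $p\in[r^K,2r^K]$, and thin the frame of Theorem 3. Let $\mathcal H$ consist of $\lceil p^{1/\beta-1/\theta}\rceil$ disjoint identical copies of the thinning. Taking copies does not change $\mathrm{Opt}/n$. The construction takes time $N^{O(1)}$. Simulating its uniform choices with fair coins changes all probabilities by an exponentially small amount.

The number $n$ of vertices of $\mathcal H$ satisfies $p^{1/\beta}\le n\le2rp^{1/\beta}$. By (5), and since $\beta\le1$,
$$p\le n^\beta\le p^{1+\delta}.$$
Hence $\Delta\le d\le p\le n^\beta$ and $l\le r\le p^\delta\le n^\epsilon$. By Lemma 3(i), $\mathcal H$ always belongs to the class in the theorem.

Put $t=\lfloor(1-3\delta)\ln p\rfloor$. Since $\ln p=\Theta(\ln N)$, we have $1\le t\le\ln^2N<l$. Moreover
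$$t\ge(1-4\delta)\ln p\ge(1-5\delta)(1+\delta)\ln p\ge(1-\epsilon)\beta\ln n.\tag{8}$$

*Case 1: the value is 1.* Lemmas 4(i) and 3(ii) give $\mathrm{Opt}=n/l$. By (8), an algorithm with ratio $(1-\epsilon)\beta\ln n$ returns a hitting set of size at most $tn/l$ with probability at least $\frac35$.

*Case 2: the value is at most $(\ln N)^{-5}$.* Put $s=tr/l$, an integer less than $r$. By Lemma 4(ii), a set drawn from $\mu$ avoids any given set of size at most $s$ with probability at least
$$\frac1{2h}\,p^{-(1+\delta)(1-3\delta)}\ge\frac1{2h}\,p^{-1+2\delta}=:q .$$
By (5), and since $r\ge N$ is large, $q(d-1)\ge r^3/(4h)\ge2r^2$. By Lemma 3(iii), with probability $1-o(1)$ there is no hitting set of size at most $tn/l$.

Running the algorithm on $\mathcal H$ and checking its output therefore distinguishes the two cases with bounded error. By Theorem 1, this implies $\mathcal{NP}\subseteq\mathcal{BPP}$. □

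For $\beta=\theta_g$ the instances satisfy $\ln\Delta\le\theta_g\ln n$ and $m\le n\Delta\le n^{1+\theta_g}$. The cases $g=5$ and $g=4$ therefore give:

**Corollary 2.** *Assume $\mathcal{NP}\not\subseteq\mathcal{BPP}$, let $\epsilon\in(0,1)$, and let the edge size and the degree be unbounded. No randomised polynomial-time algorithm achieves ratio*

(i) *$(1-\epsilon)\max\{\ln\Delta,\frac12\ln n,\frac13\ln m\}$ on uncrowded hypergraphs, or*

(ii) *$(1-\epsilon)\max\{\ln\Delta,\ln n,\frac12\ln m\}$ on hypergraphs of girth at least 4.*

*This remains true for uniform quasi-regularisable hypergraphs.*

**Remark 3.** Theorem 2 with $k=2$ and $k=1$ matches every leading constant in Corollary 2. Under the stated assumption, part (ii) answers the question of Guruswami and Sandeep [7] on the optimal ratio for linear set systems, to first order. It also shows that excluding triangles from linear hypergraphs leaves the coefficient of $\ln n$ unchanged. Excluding 4-cycles as well halves it.

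## 6 Further Work

For $g\ge6$ our bounds leave a factor of at most 2. The frames enter Section 5 only through Theorem 3, so denser efficiently constructible frames would improve both lower bounds at once. The first open case is $g=6$, where our coefficients are $\frac14$ and $\frac12$.

Two further questions remain. Can the thinning be derandomised, so that Theorem 5 holds under $\mathcal P\ne\mathcal{NP}$? And is the integrality gap of Corollary 1 also the computational threshold when $l=\Theta(\ln n)$? Our hard instances have edges of polynomial size and do not cover that range.
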